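\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cA}{(\mathcal{A})}
\newcommand{\cB}{(\mathcal{B})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}

\title{Primal and Dual Closedness Criteria for Farkas type Lemmas\\ from a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Goberna and Volle gave two primal criteria and one dual criterion for the validity of Farkas' lemma for a convex function on a set $C\cap\A^{-1}(D)$, where $C$ and $D$ are convex subsets of locally convex spaces and $\A$ is a continuous linear operator. This note proves all three, under the original hypotheses, from one lemma on the strict separation of a closed convex set from a compact one. The principal simplification concerns the dual criterion. It is obtained by a single separation from a polytope in a primal space, without biconjugates, formulas for the conjugate of a sum, or recession cones.
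\end{abstract}

\noindent\textbf{Key words:} Farkas type lemma, closedness regarding a set, Hahn-Banach theorem.

\section{Introduction}

The idea can be seen in the homogeneous case. Suppose that a continuous linear form $a'$ is nonnegative at every $x$ such that $\A x$ lies in a given closed convex cone. Farkas' lemma asks for a multiplier $\mu$ in the dual cone with $\mu\circ\A=a'$. There may be none, but the equation can always be solved approximately at any finitely many points, and the dual closedness criterion says that approximate solvability implies exact solvability. Since only finitely many points matter, one can look for the approximate multiplier on a polytope. A polytope is compact, so strict separation is available without any qualification condition.

We now fix the general setting. Throughout, $X$ and $Y$ are real locally convex Hausdorff topological vector spaces (lcHtvs) with duals $X'$ and $Y'$, and $\A:X\to Y$ is a continuous linear operator with adjoint $\A^{\#}$. The sets $C\subset X$ and $D\subset Y$ are nonempty and convex, and $f:X\to\R\cup\{+\infty\}$ is proper and convex. We write $f^*(u')=\sup_{v\in X}(\ip{u'}{v}-f(v))$ for the conjugate of $f$, $\delta_C$ for the indicator function of $C$, $\sigma_C=\delta_C^*$ for its support function, and $\beta(C)=\dom\sigma_C$. The Farkas lemma under study is the equivalence of
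\begin{itemize}
\item[$\cA$] $f(x)\ge0$ for all $x\in C\cap\A^{-1}(D)$,
\item[$\cB$] there is $(u',v',\lambda)\in\dom f^*\times\beta(C)\times\beta(D)$ such that
\[
u'+v'+\A^{\#}\lambda=0_{X'}\quad\text{and}\quad f^*(u')+\sigma_C(v')+\sigma_D(\lambda)\le0 .
\]
\end{itemize}

Following Bo\c{t} \cite{Bot}, a subset $U$ of a topological space is called \emph{closed regarding} $V$ when $\overline U\cap V=U\cap V$. For $V=\{z\}$ this means that the statements $z\in U$ and $z\in\overline U$ are equivalent. So, to prove a closedness criterion, it is enough to identify these two statements with $\cA$ and $\cB$, or with their negations.

Closedness characterizations of Farkas' lemma for conic systems were given in \cite{JKL,JL}. For the present setting, Dinh, Goberna and Volle proved two primal characterizations and a dual one \cite[Theorems 1, 2 and 11]{DGV}. Their proof of the dual one follows the scheme of \cite{DGV24}. It first computes $\epi\sigma_{\A^{-1}(D)}$ by a separation in $X'\times\R$, using recession cones for vertical hyperplanes and biconjugation for the others. It then applies twice the formula $\epi(g+h)^*=\overline{\epi g^*+\epi h^*}$, for which see, e.g., \cite{BJ}. Another route goes through the general S-procedure of Volle and Barro \cite{VB}, reproved and extended in \cite{DGLV}. There the dual criterion requires the biconjugation theorem twice: for a perturbation function, and for the marginal function of its conjugate (see \cite[Theorem 2 and Corollary 3]{DGLV}).

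Our contribution is a proof of the dual criterion that uses none of these tools (Lemma \ref{closure}). Its devices are individually classical. Product spaces and the exclusion of vertical hyperplanes by means of a point of the domain are standard in convex duality, and reduction to finite-dimensional sets is a familiar way of handling weak$^*$ closures (see, e.g., \cite{HLZ}). The point here is to choose a polytope whose vertices give the required estimates directly. For the primal criteria we claim no new idea: the argument is that of \cite{VB} and \cite[Lemmas 1 and 2]{DGLV}, shortened by using the same lemma as for the dual one.

Section 2 contains that lemma and the primal criteria (Theorems \ref{first} and \ref{second}). Section 3 proves the dual criterion (Theorem \ref{third}) and its stable version. The only result we quote is the strict separation theorem \cite[Theorem 3.4(b)]{Rudin}: \emph{if $M$ and $M_1$ are disjoint nonempty convex subsets of a real lcHtvs, with $M$ closed and $M_1$ compact, then $\sup_M\ell<\min_{M_1}\ell$ for some continuous linear form $\ell$.}

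\section{Primal closedness criteria}

In the next two lemmas, $Z$ is a real lcHtvs.

\begin{lemma}[Nonvertical separation]\label{sep}
Let $M\subset Z\times\R$ be closed and convex, $L\subset Z$ be compact and convex, and $\varepsilon>0$. If $M$ meets $L\times\R_+$ but not $L\times\{-\varepsilon\}$, then there is $z'\in Z'$ such that
\[
\ip{z'}{z}-t<\ip{z'}{w}+\varepsilon\qquad\text{for all }(z,t)\in M,\ w\in L .
\]
\end{lemma}

\begin{proof}
Strict separation of $M$ from $L\times\{-\varepsilon\}$ gives $(z',\tau)\in Z'\times\R$ with $\ip{z'}{z}-\tau t<\ip{z'}{w}+\tau\varepsilon$ for all $(z,t)\in M$ and $w\in L$. Taking $(z,t)\in M\cap(L\times\R_+)$ and $w=z$, we get $\tau(t+\varepsilon)>0$. Hence $\tau>0$, and we divide by $\tau$.
\end{proof}

\begin{lemma}[cf.\ \cite{VB,DGLV}]\label{cone}
Let $G\subset Z\times\R$ be nonempty and convex. Then:
\begin{itemize}
\item[\rm(i)] $(0_Z,-1)\notin\R_+G$ if and only if $G$ contains no point $(0_Z,t)$ with $t<0$;
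\item[\rm(ii)] $(0_Z,-1)\notin\overline{\R_+G}$ if and only if some $z'\in Z'$ satisfies $\ip{z'}{z}\le t$ for all $(z,t)\in G$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is immediate. In (ii), an inequality $\ip{z'}{z}\le t$ valid on $G$ remains valid on $\overline{\R_+G}$, and it fails at $(0_Z,-1)$. Conversely, apply Lemma \ref{sep} with $L=\{0_Z\}$, $\varepsilon=1$ and $M=\overline{\R_+G}$, which contains the origin. It gives $\theta(\ip{z'}{z}-t)<1$ for all $\theta\ge0$ and $(z,t)\in G$. Let $\theta\to+\infty$.
\end{proof}

We collect the data in the nonempty convex set
\[
E:=\{(v,x,d,t)\in X\times X\times Y\times\R:\ f(v)\le t,\ x\in C,\ d\in D\}.
\]
As $(v,t)$, $x$ and $d$ vary independently, every $(u',v',\lambda)\in X'\times X'\times Y'$ satisfies
\begin{equation}\label{phi}
\varphi(u',v',\lambda):=f^*(u')+\sigma_C(v')+\sigma_D(\lambda)
=\sup_{(v,x,d,t)\in E}\big(\ip{u'}{v}+\ip{v'}{x}+\ip{\lambda}{d}-t\big).
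\end{equation}
None of the three summands of $\varphi$ takes the value $-\infty$. Thus $\varphi(u',v',\lambda)<+\infty$ already implies $(u',v',\lambda)\in\dom f^*\times\beta(C)\times\beta(D)$.

The first criterion involves the following linear image of $E$, which is the set $\mathcal F$ of \cite{DGV}:
\[
\mathcal F:=\{(x-v,\A x-d,t):\ (v,x,d,t)\in E\}\subset X\times Y\times\R .
\]

\begin{theorem}[First primal criterion, {\cite[Theorem 1]{DGV}}]\label{first}
One always has $\cB\Longrightarrow\cA$. The two statements are equivalent if and only if $\R_+\mathcal F$ is closed regarding $\{(0_X,0_Y,-1)\}$.
\end{theorem}

\begin{proof}
The set $\mathcal F$ contains $(0_X,0_Y,t)$ exactly when $f(x)\le t$ for some $x\in C\cap\A^{-1}(D)$. By Lemma \ref{cone}(i), $\cA$ says that $(0_X,0_Y,-1)\notin\R_+\mathcal F$.

Write an arbitrary element of $X'\times Y'$ as $z'=-(u',\lambda)$, and put $v':=-u'-\A^{\#}\lambda$. Then
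\[
\ip{z'}{(x-v,\A x-d)}=\ip{u'}{v}+\ip{v'}{x}+\ip{\lambda}{d}.
\]
By \eqref{phi}, the inequality $\ip{z'}{z}\le t$ holds on $\mathcal F$ exactly when $\varphi(u',v',\lambda)\le0$. By Lemma \ref{cone}(ii), $\cB$ says that $(0_X,0_Y,-1)\notin\overline{\R_+\mathcal F}$. Both assertions follow.
\end{proof}

The second criterion involves the convex set
\[
\mathcal F_0:=\{(\A x-d,t):\ x\in C,\ d\in D,\ f(x)\le t\}\subset Y\times\R
\]
and the statement
\begin{itemize}
\item[$(\mathcal B_0)$] there is $\lambda\in\beta(D)$ such that $f(x)+\ip{\lambda}{\A x}\ge\sigma_D(\lambda)$ for all $x\in C$.
\end{itemize}

\begin{theorem}[Second primal criterion, {\cite[Theorem 2]{DGV}}]\label{second}
Suppose that $C\cap\dom f\ne\emptyset$. Then $\cA$ and $(\mathcal B_0)$ are equivalent if and only if $\R_+\mathcal F_0$ is closed regarding $\{(0_Y,-1)\}$.
\end{theorem}

\begin{proof}
The set $\mathcal F_0$ is nonempty and, as before, $\cA$ says that $(0_Y,-1)\notin\R_+\mathcal F_0$. For $z'=-\lambda$, the inequality $\ip{z'}{z}\le t$ holds on $\mathcal F_0$ exactly when $\ip{\lambda}{d}\le f(x)+\ip{\lambda}{\A x}$ for all $x\in C$ and $d\in D$. This forces $\lambda\in\beta(D)$, since $C\cap\dom f\neq\emptyset$. By Lemma \ref{cone}(ii), $(\mathcal B_0)$ says that $(0_Y,-1)\notin\overline{\R_+\mathcal F_0}$.
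\end{proof}

\section{Dual closedness criterion}

In this section $X'\times\R$ carries the product of the weak$^*$ topology and the usual one. We assume that
\begin{itemize}
\item[(H)] $f$ is lower semicontinuous, $C$ and $D$ are closed, and $C\cap\A^{-1}(D)\cap\dom f\ne\emptyset$.
\end{itemize}
In particular, $E$ is closed. As in \cite{DGV}, let
\[
K:=\epi\sigma_C+\{(\A^{\#}\lambda,\sigma_D(\lambda)):\lambda\in\beta(D)\},
\]
and abbreviate $S:=\epi f^*+K$. By the definition of an epigraph,
\begin{equation}\label{S}
S=\{(u'+v'+\A^{\#}\lambda,\,r)\in X'\times\R:\ \varphi(u',v',\lambda)\le r\}.
\end{equation}
Thus $\cB$ says that $(0_{X'},0)\in S$, and it remains to interpret $\cA$.

\begin{lemma}\label{closure}
Under {\rm(H)}, $\cA$ holds if and only if $(0_{X'},0)\in\overline S$.
\end{lemma}

\begin{proof}
\emph{Sufficiency.} If $x\in C\cap\A^{-1}(D)\cap\dom f$, then $(x,x,\A x,f(x))\in E$. By \eqref{phi} and \eqref{S}, $\ip{x'}{x}-r\le f(x)$ for all $(x',r)\in S$. By continuity this extends to $\overline S$, and at $(0_{X'},0)$ it reads $f(x)\ge0$.

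\emph{Necessity.} Let $x_1,\dots,x_n\in X$ and $\varepsilon>0$. By the definition of the weak$^*$ topology, it suffices to find $x'$ with $(x',\varepsilon)\in S$ and $|\ip{x'}{x_i}|<\varepsilon$ for $i=1,\dots,n$. Choose $x_0\in C\cap\A^{-1}(D)\cap\dom f$, so that $f(x_0)\ge0$ by $\cA$, and set
\[
N:=\frac{f(x_0)+\varepsilon}{\varepsilon},\qquad
P:=\co\{0_X,\ x_0,\ x_0\pm Nx_1,\ \dots,\ x_0\pm Nx_n\}.
\]
The set $L:=\{(p,p,\A p):p\in P\}$ is a polytope, hence compact and convex. By $\cA$, $E$ does not meet $L\times\{-\varepsilon\}$, while it meets $L\times\R_+$ at $e_0:=(x_0,x_0,\A x_0,f(x_0))$. Lemma \ref{sep} provides $(u',v',\lambda)\in X'\times X'\times Y'$ such that, with $x':=u'+v'+\A^{\#}\lambda$,
\begin{equation}\label{key}
\ip{u'}{v}+\ip{v'}{x}+\ip{\lambda}{d}-t<\ip{x'}{p}+\varepsilon
\qquad\text{for all }(v,x,d,t)\in E,\ p\in P .
\end{equation}
For $p=0_X$, \eqref{key} gives $\varphi(u',v',\lambda)\le\varepsilon$, so $(x',\varepsilon)\in S$. For $(v,x,d,t)=e_0$ and $p=x_0\pm Nx_i$, the terms $\ip{x'}{x_0}$ cancel and \eqref{key} becomes $-f(x_0)<\pm N\ip{x'}{x_i}+\varepsilon$. Therefore
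\[
|\ip{x'}{x_i}|<\frac{f(x_0)+\varepsilon}{N}=\varepsilon. \qedhere
\]
\end{proof}

\begin{theorem}[Dual criterion, {\cite[Theorem 11]{DGV}}]\label{third}
Under {\rm(H)}, $\cA$ and $\cB$ are equivalent if and only if $\epi f^*+K$ is $w^*$-closed regarding $\{(0_{X'},0)\}$.
\end{theorem}

\begin{proof}
By \eqref{S}, $\cB$ says that $(0_{X'},0)\in S$. By Lemma \ref{closure}, $\cA$ says that $(0_{X'},0)\in\overline S$.
\end{proof}

\begin{remark}
The point $x_0$ both rules out a vertical hyperplane and bounds $x'$. Its existence cannot be dropped from (H), as was observed for convex inequality systems in \cite[Example 3.1]{DGV24}. For instance, take $X=Y=C=\R$, $\A=0$, $D=\{1\}$ and $f(x)=x$. Then $S=\{1\}\times\R$ is closed and $\cA$ holds vacuously, but $\cB$ fails.
\end{remark}

The epigraph formula on which the proof in \cite{DGV} rests (Lemma 8 there) now follows by translation. So does the stable form of the dual criterion (cf.\ \cite[Proposition 16]{DGV}).

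\begin{corollary}[Stable Farkas' lemma]
Under {\rm(H)},
\[
\epi\big(f+\delta_{C\cap\A^{-1}(D)}\big)^*=\overline{\epi f^*+K}.
\]
Moreover, $\epi f^*+K$ is $w^*$-closed if and only if, for every $(a',r)\in X'\times\R$, the equivalence $\cA\Longleftrightarrow\cB$ holds with $f-a'+r$ in place of $f$.
\end{corollary}

\begin{proof}
Replacing $f$ by $f-a'+r$ preserves (H) and changes $S$ into $S-(a',r)$. For the new function, $\cA$ means that $(f+\delta_{C\cap\A^{-1}(D)})^*(a')\le r$. By Lemma \ref{closure}, this holds exactly when $(a',r)\in\overline S$, which proves the formula. By \eqref{S}, $\cB$ holds for the new function exactly when $(a',r)\in S$, which gives the second assertion.
\end{proof}

\end{document}
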